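# EXACT EVIDENCE THRESHOLDS FOR COORDINATION WITH UNSEEN PARTNERS

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time best response watches an unseen partner, forms a posterior over $n$ candidate types and responds to it. Its guarantee is a union bound that asks for $\log n$ nats of Bhattacharyya evidence against each rival. We determine how far such guarantees can be improved, for finite games with bounded returns, a partner inside the class and exact best responses. Let the observed steps be scored by any symmetric $f$-divergence that is finite on the permitted range of likelihood ratios. We find the exact worst-case regret exponent at evidence $\gamma\log n$ as $n\to\infty$, and the threshold below which the worst-case regret tends to its maximum. The upper bound allows arbitrary history-dependent play, and the matching lower bound uses Markov partners with two actions. It follows that (i) there is a largest such score for which every $\gamma>1$ suffices, built from the smaller of the forward and reverse Kullback–Leibler terms at each action; (ii) the union bound has the optimal exponent for unrestricted partners, but its threshold is twice the true one in the limit where per-step likelihood ratios approach one; and (iii) a uniform prior can fail completely against one partner where a reweighted prior succeeds against all.

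## 1 Introduction

An agent that adapts to a stranger must decide how long to watch first. In test-time best response (TTBR; Anonymous, 2027), the answer comes from the evidence collected along the observed trajectory. If each of the $n-1$ rival types has accumulated Bhattacharyya evidence $d$, the response to the uniform-prior posterior has expected regret at most $(n-1)e^{-d}$. This holds in any environment and for any observation policy. It leaves open whether $\log n$ nats are needed, and whether the Bhattacharyya distance is the right way to count them.

The standard treatment of many hypotheses adds up binary errors (Sason & Verdú, 2018; Lee & Lami, 2026), which costs a factor linear in $n$. The known ways around that factor use additional structure. Gallager (1965; 1968) replaces $n$ by $n^s$ for random codes and orthogonal signals, where the rivals are independent. Minimum-distance criteria (Kougang-Yombi & Hązła, 2026; Alrabiah & Guruswami, 2026) cover arbitrary codes, but concern a fixed memoryless channel and distances proportional to the block length. Partner types are arbitrarily correlated, react to the history, and may disagree on a vanishing share of the steps (Appendix A discusses the wider literature).

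Our question is therefore: *what is a given amount of pairwise evidence worth in the worst case?* We answer it by comparing the true type with one sample from the posterior. An exponential moment of the evidence between the two is at most $n^s$ in every interaction, and a simple family of games shows that the resulting exponent cannot be improved.

We contribute: (1) this moment inequality, a bound of Gallager's form that needs no independence (Theorems 1 and 2); (2) a matching lower bound, which gives the exact worst-case exponent and threshold for every score in our class (Theorem 3); (3) the largest score whose threshold is $\log n$, and the consequences for TTBR's own evidence (Corollaries 1–3); and (4) an example showing that a uniform prior cannot deliver the improvement for every partner (Theorem 4).

## 2 Preliminaries

**Games and regret.** We use the setting of Anonymous (2027): a two-player common-payoff decentralised POMDP, here finite and with returns in $[0,1]$. The partner follows one of $\tau_1,\dots,\tau_n$, and we control the *ego*. Write $V(\pi,\tau_i)$ for the expected return, and $\mathrm{Reg}_i(\pi)=\max_{\pi'}V(\pi',\tau_i)-V(\pi,\tau_i)$. For fixed best responses $\mathrm{BR}(\tau_j)$, the largest *conflict* is $\bar\kappa=\max_{i,j}\mathrm{Reg}_i(\mathrm{BR}(\tau_j))\le1$. Logarithms are natural.

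**Observation and the posterior.** A fixed ego policy, the *blueprint*, plays with the partner for $N$ steps, over one or several episodes. Let $h_t$ be the full history before the partner's action $a_t$, and let $X=h_{N+1}$ be the record. Type $i$ draws $a_t\sim\tau_i(\cdot\mid h_t)$, and the type influences the record only through these draws. An *instance* consists of the game, the types, the blueprint and $N$.

A prior $p$ of full support gives the posterior $b(i)\propto p_i\prod_t\tau_i(a_t\mid h_t)$. The *posterior response* $\pi_b$ maximises $\sum_i b(i)V(\pi,\tau_i)$. For the true type $\theta$, put $O=(1-b(\theta))/b(\theta)$. Comparing $\pi_b$ with $\mathrm{BR}(\tau_\theta)$ gives $b(\theta)\mathrm{Reg}_\theta(\pi_b)\le\bar\kappa(1-b(\theta))$, so

$$\mathrm{Reg}_\theta(\pi_b)\le\min\{1,\bar\kappa O\}.\tag{1}$$

**The existing guarantee.** For two types, let $\rho_t=\sum_a\sqrt{\tau_i(a\mid h_t)\tau_j(a\mid h_t)}$. Their *Bhattacharyya evidence* is $-\sum_t\log\rho_t$. Suppose the prior is uniform and this evidence is almost surely at least $d$ between $\theta$ and every rival. Lemma 1 of Anonymous (2027) then states that $\mathbb E_\theta\sqrt O\le(n-1)e^{-d}$. By (1),

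$$\mathbb E_\theta\,\mathrm{Reg}_\theta(\pi_b)\le(n-1)e^{-d}.\tag{2}$$

**Overlap.** An instance has *overlap* $\lambda\in[0,1)$ if $\tau_i(a\mid h)\ge\lambda\,\tau_j(a\mid h)$ for all $i,j,a,h$. Overlap $0$ is no restriction. Partners that act uniformly at random with a fixed positive probability have positive overlap.

## 3 Method: Comparing the Truth with a Posterior Sample

§3.1 defines the ways of counting evidence. §3.2 bounds the evidence that can separate the truth from a type the posterior still believes in, and §3.3 turns this into a regret bound. All proofs are in Appendix B.

### 3.1 How should a step be scored?

**Definition 1 (scores and evidence).** A *score* is a continuous function $f:[\lambda,1]\to[0,\infty)$, not identically zero, with $f(1)=0$. For action distributions $q,q'$, put $m_a=\min\{q_a,q'_a\}$ and $M_a=\max\{q_a,q'_a\}$. Define

$$\Delta_f(q,q')=\frac12\sum_{a:\,M_a>0}M_a\,f\!\left(\frac{m_a}{M_a}\right),\qquad D_f(i,j)=\sum_{t\le N}\Delta_f\big(\tau_i(\cdot\mid h_t),\tau_j(\cdot\mid h_t)\big).$$

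Let $\mathcal E_d$ be the event that $D_f(\theta,j)\ge d$ for all $j\ne\theta$. An instance is *$(f,d)$-separated* if $\mathbb P_\theta(\mathcal E_d)=1$ for every $\theta$.

Every nonzero symmetric $f$-divergence that is finite on the permitted ratios has this form. Total variation has $f(u)=1-u$. The mean of the two Kullback–Leibler divergences has $f(u)=(1-u)\log(1/u)$. We will need

$$g_s(u)=u+s-(1+s)u^{1/(1+s)}\quad(0\le s\le1),\qquad f_\star(u)=1-u+u\log u.$$

Here $g_1(u)=(1-\sqrt u)^2$ gives the squared Hellinger distance $1-\rho_t$, and $g_s/s\to f_\star$ as $s\to0$.

### 3.2 Identification without a union bound

**Theorem 1 (evidence against a posterior sample).** *In any instance, draw $\theta\sim p$, generate the record, and draw $\theta'$ from the posterior. For every $s\in[0,1]$,*

$$\mathbb E\exp\big(D_{g_s}(\theta,\theta')\big)\le\Big(\sum_i p_i^{1/(1+s)}\Big)^{1+s}\le n^s.$$

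The case $s=1$ follows from the usual square-root likelihood argument. The new range is $s<1$, where the cost in $n$ is sublinear. The proof charges the evidence of each step to the information that the step reveals about $\theta$ and $\theta'$. At most $\log n$ can be revealed about each.

### 3.3 From identification to regret

The exchange rate between a score $f$ and $g_s$ is

$$C_f(s)=\inf\{g_s(u)/f(u):\ \lambda<u<1,\ f(u)>0\}.$$

**Theorem 2 (regret of the posterior response).** *Fix an instance with overlap $\lambda$, a score $f$ and $s\in[0,1]$.*

*(i) If the instance is $(f,d)$-separated, then for every prior $p$, with $\theta\sim p$,*
$$\mathbb E\,\mathrm{Reg}_\theta(\pi_b)\le\bar\kappa\,n^se^{-C_f(s)d}.$$

*(ii) There is a prior $p^*$ with all $p_i^*\ge1/(2n)$, depending only on the instance and $s$, under which every type $\theta$ and every $d\ge0$ satisfy*
$$\mathbb E_\theta\big[\mathrm{Reg}_\theta(\pi_b)\mathbf 1\{\mathcal E_d\}\big]\le\mathbb E_\theta\big[\min\{1,O\}\mathbf 1\{\mathcal E_d\}\big]\le4n^se^{-C_f(s)d}.$$

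Like the guarantee of TTBR, part (ii) holds partner by partner and uses only the evidence on the realised trajectory.

## 4 Lower Bounds and Consequences

### 4.1 Environment, partners and blueprint

**Partners.** The *station game* has $n\ge3$ stations. The partner's actions are *press* and *wait*. Steps come in kinds $k=1,\dots,K$, with parameters $y_k\ne z_k$ in $(0,1)$. At a step of kind $k$ at station $j$, type $j$ presses with probability $y_k$ and every other type presses with probability $z_k$, independently of the past.

**Environment.** The ego's first move is to *tour* or to *commit* to a station. Its later moves have no effect. A tour runs $L_k$ steps of each kind $k$ at every station and returns $0$. Committing to $j$ runs a long sequence of kind-1 steps at station $j$. It returns $1$ if the frequency of presses is nearer to $y_1$ than to $z_1$, and $0$ otherwise. The sequence is long enough that the expected return is at least $1-1/n$ with type $j$ and at most $1/n$ with the other types. All types act identically on the first step and on padding steps that equalise the horizon. The state holds the mode and the counters, so the game is fully observed and the partners are Markov.

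**Blueprint.** The blueprint tours, and one episode is observed. A deployed policy has regret at least $1-2/n$ times its probability of not committing to $\theta$. The posterior response commits to a most probable type.

### 4.2 Results

An *agent* is any rule that knows the instance and maps the record to a deployed policy. For a score $f$ and overlap $\lambda$, define

$$R_n(d)=\sup_{\text{instances}}\ \inf_{\text{agents}}\ \max_\theta\ \mathbb E_\theta\,\mathrm{Reg}_\theta,$$

where the supremum is over $(f,d)$-separated instances with $n$ types and overlap $\lambda$.

**RQ1: Can any agent improve on the exponent of Theorem 2?** None can, for any score or any amount of evidence.

**Theorem 3 (exact exponent and threshold).** *Fix $\lambda\in[0,1)$, a score $f$ and $\gamma>0$. Put*

$$\xi_f(\gamma)=\max_{0\le s\le1}\{\gamma C_f(s)-s\},\qquad\gamma_f=\sup_{\lambda<u<1}\frac{f(u)}{f_\star(u)}.$$

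*Then, as $n\to\infty$,*

$$R_n(\gamma\log n)=n^{-\xi_f(\gamma)+o(1)}.$$

*If $\gamma>\gamma_f$, the exponent is positive. If $\gamma<\gamma_f$, then $R_n(\gamma\log n)\to1$. The lower bounds hold within station games, even for regret averaged over a uniform type.*

In particular, history dependence and correlation among the types do not worsen the worst-case exponent.

**RQ2: Is there a best way to count evidence?** Call $f$ *admissible* if $R_n(\gamma\log n)\to0$ for every $\gamma>1$. A larger admissible score reaches the threshold sooner on every trajectory. One might expect many incomparable maximal scores, but there is only one.

**Corollary 1 (the largest admissible score).** *For every overlap $\lambda$, a score is admissible if and only if $f\le f_\star$ on $[\lambda,1]$. With $\mathrm k(x,y)=x\log(x/y)-x+y$, the largest admissible divergence is*

$$\Delta_{f_\star}(q,q')=\frac12\sum_a\min\{\mathrm k(q_a,q'_a),\ \mathrm k(q'_a,q_a)\}.$$

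*It satisfies $g_1\le f_\star\le2g_1$, and its exponent is*

$$\xi_\star(\gamma)=\begin{cases}0,&\gamma\le1,\\(\sqrt\gamma-1)^2,&1\le\gamma\le4,\\ \gamma/2-1,&\gamma\ge4.\end{cases}$$

Thus an action that one of the two types never takes deserves exactly its Hellinger weight. A slight difference in probabilities deserves, to leading order, twice its Hellinger weight.

**RQ3: How loose is the guarantee of TTBR?** We first evaluate Theorem 3 for the classical scores.

**Corollary 2 (classical scores).** *The squared Hellinger distance has*

$$\xi_H(\gamma)=\max_{0\le s\le1}\Big\{\gamma\,\frac{g_s(\lambda)}{g_1(\lambda)}-s\Big\},\qquad\gamma_H=\frac{(1-\sqrt\lambda)^2}{1-\lambda+\lambda\log\lambda}.$$

*For $\lambda>0$, the mean Kullback–Leibler divergence has threshold $(1-\lambda)\log(1/\lambda)/f_\star(\lambda)$. Total variation has infinite threshold for every $\lambda$.*

Bhattacharyya evidence uses $-\log\rho_t$ in place of $1-\rho_t$. Define $R_n^B$ as we defined $R_n$, but with this evidence. For $\lambda>0$, put $\rho_\lambda=2\sqrt\lambda/(1+\lambda)$ and $c_\lambda=-\log\rho_\lambda/(1-\rho_\lambda)$. Put $c_0=\infty$.

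**Corollary 3 (Bhattacharyya evidence).** *For every $\lambda\in[0,1)$ and $\gamma>0$,*

$$n^{-\xi_H(\gamma)-o(1)}\le R_n^B(\gamma\log n)\le\min\{n^{1-\gamma},\ 4n^{-\xi_H(\gamma/c_\lambda)}\},$$

*and $R_n^B(\gamma\log n)\to1$ if $\gamma<\gamma_H$. At $\lambda=0$ the exponent is exactly $(\gamma-1)_+$. As $\lambda\to1$, the exponents of both bounds tend to $\xi_\star(2\gamma)$.*

So (2) has the best possible exponent for unrestricted partners. In the limit $\lambda\to1$, half its threshold suffices, and its exponent is suboptimal exactly when $1/2<\gamma<2$.

Table 1: **Evidence thresholds**, in units of $\log n$.

| score | $\lambda=0$ | $\lambda=0.1$ | $\lambda=0.5$ | $\lambda\to1$ |
|---|---|---|---|---|
| $f_\star$ | 1 | 1 | 1 | 1 |
| squared Hellinger | 1 | 0.698 | 0.559 | 1/2 |
| Bhattacharyya | 1 | in [0.69, 0.91] | in [0.55, 0.58] | 1/2 |
| mean Kullback–Leibler | ∞ | 3.09 | 2.26 | 2 |
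| total variation | ∞ | ∞ | ∞ | ∞ |

**RQ4: Is the change of prior needed?** Theorem 2(i) applies to the uniform prior on average over partners. For the worst partner, that prior can do no better than the exponent of (2), however large the overlap.

**Theorem 4 (the price of a uniform prior).** *Fix $\lambda\in[0,1)$ and $\gamma,\eta>0$. There are instances with $n$ types, overlap $\lambda$ and Bhattacharyya evidence at least $\gamma\log n$ between all pairs on every record, such that:*

*(i) under the uniform prior, the expected regret of $\pi_b$ against type $n$ is at least $n^{-(\gamma-1)_+-o(1)}$, and tends to $1$ if $\gamma<1$;*

*(ii) under a prior from Theorem 2(ii), its expected regret against every type is at most $4n^{-\xi_\star(2\gamma)+\eta}$.*

For $1/2<\gamma<1$ and small $\eta$, reallocating at most half of the prior mass takes the worst partner's regret from nearly one to nearly zero.

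## 5 Limitations and Conclusion

The results concern a stationary partner inside the class, the exact posterior and its exact best response. They do not cover the anchored PPO objective or the averaging of posteriors across episodes in the implemented TTBR. The upper bounds hold for every $n$. The lower bounds are asymptotic and worst-case, and use a fixed blueprint and horizons that grow with $n$. We prove that $p^*$ exists but give no efficient way to find it. The maximality of $f_\star$ is among the scores of Definition 1. Bhattacharyya evidence is outside that class, and for fixed $0<\lambda<1$ we only bracket its threshold.

Within this scope, one formula gives the worst-case value of pairwise evidence. The threshold behind TTBR can be lowered by a factor approaching two for very noisy partners, and by no more. For unrestricted partners it cannot be lowered at all.

## AI use statement

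This paper was written by an AI model. It reports no experiments, and its proofs have not been machine-checked.

## A Related work

**Type-based teamwork.** Albrecht et al. (2016) study the convergence of posteriors over partner types. Anonymous (2027) gives the finite-observation bounds (1) and (2). The formulation in terms of evidence along the realised path is taken from that paper.

**Pairwise bounds.** Sason & Verdú (2018) bound the error among many hypotheses through binary tests. Lee & Lami (2026) find the sharp constant in such a reduction for quantum states. Their bound in terms of the largest pairwise overlap has the form of (2). Haussler & Opper (1997) bound mutual information from below using pairwise Hellinger-type affinities.

**Orthogonal signals.** A tour of the station game is an orthogonal code. Lemma 2 is the classical analysis of such codes, included for completeness (Gallager, 1968; see also Verdú, 1990). The function $g_s$ is Gallager's function for a Poisson pulse (cf. Wyner, 1988), and $\xi_\star$ is the reliability curve of orthogonal signals in Gaussian noise. What is new here is that these codes are extremal among all adaptive experiments with given pairwise evidence, together with the resulting characterisation of $f_\star$. For Gaussian means observed without feedback, the extremality of equidistant hypotheses is a Kneser–Poulsen phenomenon (Bezdek & Connelly, 2002; Aishwarya & Li, 2024), and we claim no novelty for that case.

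**Distance and posterior sampling.** Pernice et al. (2025), for linear codes, and Kougang-Yombi & Hązła (2026), for all codes, obtain reliable decoding on symmetric channels up to the Johnson radius. Alrabiah & Guruswami (2026) bound the expected Hamming distance between the transmitted word and a posterior sample, and compare it with the minimum distance. This is the closest precedent for the comparison in Theorem 1. Their bound is a first moment that scales with the block length, whereas ours is an exponential moment independent of $N$. Charging per-step quantities to an entropy budget follows Russo & Van Roy (2016). The change of measure is the Gibbs (Donsker–Varadhan) variational principle, and $p^*$ is a variant of Wald's (1950) least favourable prior.

## B Proofs

Throughout, $\alpha=1/(1+s)$ and $\beta=s/(1+s)$, so that $\alpha+\beta=1$ and $\beta\le\alpha$. The case $s=0$ of Theorem 1 is trivial because $g_0=0$.

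**Lemma 1 (splitting a likelihood ratio).** *For $0<s\le1$, define $F(x)=G(x)=x^\alpha$ on $[0,1]$, and*

$$F(x)=1+\alpha(x-1),\qquad G(x)=1+\frac{x^\beta-1}{s}\qquad(x\ge1).$$

*(a) For $x>0$,*
$$\log x\le(1-s^2)\log F(x)+s(1+s)\log G(x).$$

*(b) For $0\le x\le y$, with the last term read as $0$ when $y=0$,*
$$(1-s^2)\big(F(x)+F(y)-2\big)+s(1+s)\big(G(x)G(y)-1\big)\le x+y-2-y\,g_s(x/y).$$

*Proof.* (a) For $x\le1$ there is equality. For $x>1$, applying $x\,\frac{d}{dx}$ to the right side gives

$$(1-s)\frac{x}{F(x)}+s\frac{x^\beta}{G(x)}=1+(1-s)\big[\omega(\beta(x-1))-\omega(x^\beta-1)\big],\qquad\omega(z)=\frac{z}{1+z/s}.$$

This is at least $1$, since $\omega$ is increasing on $[0,\infty)$ and $x^\beta-1\le\beta(x-1)$. Integrating from $1$ proves (a).

(b) By continuity we may assume $x>0$. The function $\ell_c(x)=(x^c-1)/c$ is nondecreasing in $c>0$, so $\ell_\beta\le\ell_\alpha$. Put

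$$\Gamma=(1+s)(G-1),\qquad U(x)=\frac{x-1-(1-s^2)(F(x)-1)-s(1+s)(G(x)-1)}{\beta}.$$

Differentiation gives $U'=\Gamma'\Lambda$, where

$$(\Gamma,\Gamma',\Lambda)=\begin{cases}(\ell_\alpha,\ x^{-\beta},\ \ell_\beta)&\text{on }(0,1],\\(\ell_\beta,\ x^{-\alpha},\ \ell_\alpha)&\text{on }[1,\infty).\end{cases}$$

In particular, $\ell_\beta\le\Gamma\le\ell_\alpha$ everywhere. The right side of (b) minus the left side equals $\beta\,\Phi(x,y)$, where

$$\Phi(x,y)=U(x)+U(y)-\Gamma(x)\Gamma(y)-\frac{x+sy-(1+s)x^\alpha y^\beta}{\beta}.$$

Its partial derivatives satisfy

$$\partial_x\Phi=x^{-\beta}\big[\ell_\beta(y)-\Gamma(y)\big]\le0\quad(x<1),\qquad\partial_y\Phi=y^{-\alpha}\big[\ell_\alpha(x)-\Gamma(x)\big]\ge0\quad(y>1).$$

Hence $\Phi(x,y)\ge\Phi(z,z)$, where $z$ is the point of $[x,y]$ nearest to $1$. The function $\Phi(z,z)=2U(z)-\Gamma(z)^2$ has derivative $2\Gamma'(\Lambda-\Gamma)$, which is nonpositive for $z<1$ and nonnegative for $z>1$. Therefore $\Phi(z,z)\ge\Phi(1,1)=0$. □

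**Proof of Theorem 1.** *Tilting.* Let $P$ be the law of $(\theta,\theta',X)$. Given $X$, the two types are independent draws from $b$, so $P$ is symmetric in them. Write $D=D_{g_s}(\theta,\theta')$ and $W=\mathbb E_Pe^D$, and let $Q=e^DP/W$. Then $Q$ is also symmetric, has the same support as $P$, and satisfies

$$\log W=\mathbb E_QD-\mathrm{KL}(Q\|P).\tag{3}$$

From here on, expectations and mutual informations are under $Q$.

*One step.* Fix $t$. Let $r$, $q_\theta$ and $q_{\theta\theta'}$ be the conditional laws of $a_t$ given $h_t$, given $(h_t,\theta)$ and given $(h_t,\theta,\theta')$. Put

$$\iota_t=I(\theta;a_t\mid h_t),\qquad\iota'_t=I(\theta';a_t\mid h_t,\theta),\qquad k_t=\mathbb E\,\mathrm{KL}\big(q_\theta\,\|\,\tau_\theta(\cdot\mid h_t)\big).$$

Thus $\mathbb E\,\mathrm{KL}(q_\theta\|r)=\iota_t$ and $\mathbb E\,\mathrm{KL}(q_{\theta\theta'}\|r)=\iota_t+\iota'_t$.

On the support of $r$, define $x_i(a)=\tau_i(a\mid h_t)/r(a)$. Since $P$ and $Q$ have the same support, every type $i$ that is possible given $h_t$ has $\sum_ar(a)x_i(a)=1$. For the same reason, $x_\theta(a_t)$ and $x_{\theta'}(a_t)$ are almost surely positive. By symmetry,

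$$\mathbb E\log x_\theta(a_t)=\mathbb E\log x_{\theta'}(a_t)=\iota_t-k_t.$$

For $q\ll r$ and $\varphi\ge0$, the inequality $\log z\le z-1$ at $z=r\varphi/q$ gives $\sum_a q\log\varphi\le\mathrm{KL}(q\|r)+\sum_a r(\varphi-1)$. Hence

$$\mathbb E\log F(x_\theta(a_t))\le\iota_t+\mathbb E\sum_ar(a)\big[F(x_\theta(a))-1\big],$$

the same holds for $\theta'$, and

$$\mathbb E\log\big[G(x_\theta(a_t))G(x_{\theta'}(a_t))\big]\le\iota_t+\iota'_t+\mathbb E\sum_ar(a)\big[G(x_\theta(a))G(x_{\theta'}(a))-1\big].$$

Add these three inequalities with weights $1-s^2$, $1-s^2$ and $s(1+s)$. Bound the left side from below by Lemma 1(a), and the sums over $a$ from above by Lemma 1(b). The terms $x_\theta+x_{\theta'}-2$ average to zero under $r$. Writing $\Delta_t$ for the $t$-th summand of $D$, we obtain

$$2(\iota_t-k_t)\le2(1-s^2)\iota_t+s(1+s)(\iota_t+\iota'_t)-2\,\mathbb E\Delta_t,$$

that is,

$$\mathbb E\Delta_t\le k_t+\frac{s(1-s)}2\,\iota_t+\frac{s(1+s)}2\,\iota'_t.\tag{4}$$

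*Summation.* Let $\nu$ be the common law of $\theta$ and $\theta'$ under $Q$, with entropy $H(\nu)$. The history $h_{t+1}$ determines $(h_t,a_t)$. The chain rules, after dropping the nonnegative terms for the rest of the record, give

$$\sum_t\iota_t\le I(\theta;X)\le H(\nu),\qquad\sum_t\iota'_t\le I(\theta';X\mid\theta)\le H(\nu),$$

$$\mathrm{KL}(\nu\|p)+\sum_tk_t\le\mathrm{KL}(Q_{\theta,X}\|P_{\theta,X})\le\mathrm{KL}(Q\|P).$$

The two information coefficients in (4) are nonnegative and sum to $s$. So (3), (4) and Jensen's inequality give

$$\log W\le sH(\nu)-\mathrm{KL}(\nu\|p)=(1+s)\sum_i\nu_i\log\frac{p_i^\alpha}{\nu_i}\le(1+s)\log\sum_ip_i^\alpha.$$

Finally, $\sum_ip_i^\alpha\le n^\beta$ by concavity. □

**Proof of Theorem 2.** By continuity, $g_s\ge C_f(s)f$ on $[\lambda,1]$. Hence $D_{g_s}\ge C_f(s)D_f$.

(i) Given the record, the posterior expected regret of $\pi_b$ is at most that of $\mathrm{BR}(\tau_{\theta'})$. So $\mathbb E\,\mathrm{Reg}_\theta(\pi_b)\le\bar\kappa\,\mathbb P(\theta'\ne\theta)$. On $\{\theta'\ne\theta\}$ we have $D_{g_s}(\theta,\theta')\ge C_f(s)d$ almost surely. Apply Markov's inequality and Theorem 1.

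(ii) Let $\phi_i(p)=\mathbb E_i\sum_jb(j)\exp D_{g_s}(i,j)$. This is continuous on priors of full support, and Theorem 1 says that $\sum_ip_i\phi_i(p)\le n^s$. For $w$ in the probability simplex, put $p(w)_i=w_i/2+1/(2n)$. The correspondence

$$w\mapsto\arg\max_{w'}\sum_iw'_i\,\phi_i(p(w))$$

maps the simplex to itself, with nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $w^*$. With $p^*=p(w^*)$,

$$\max_i\phi_i(p^*)=\sum_iw_i^*\phi_i(p^*)\le2\sum_ip_i^*\phi_i(p^*)\le2n^s.$$

Therefore $\mathbb E_\theta[(1-b(\theta))\mathbf 1\{\mathcal E_d\}]\le2n^se^{-C_f(s)d}$ for every $\theta$. Conclude with (1) and $\min\{1,O\}\le2(1-b(\theta))$. □

**Lemma 2 (error after a tour).** *Fix the pairs $(y_k,z_k)$, and suppose $L_k/\log n\to w_k>0$. Put*

$$\psi(c)=\sum_kw_k\log\big(y_k^cz_k^{1-c}+(1-y_k)^c(1-z_k)^{1-c}\big).$$

*For a uniform type, every guess based on the tour errs with probability at least $n^{-\xi-o(1)}$, where*

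$$\xi=\max_{0\le s\le1}\big\{-(1+s)\psi(1/(1+s))-s\big\}.$$

*If $\psi'(1)<1$, the error probability tends to $1$.*

*Proof.* Let $\mu_1$ be the law of the presses at the partner's own station, and $\mu_0$ their law at any other station. Let $Z=\log(\mu_1/\mu_0)$, with value $Z_j$ at station $j$. Given $\theta$, the $Z_j$ are independent, and an optimal guess maximises $Z_j$.

Fix $c\in[1/2,1]$ and let $\mu_c\propto\mu_1^c\mu_0^{1-c}$. Under $\mu_c$, the variable $Z$ is a sum of $\Theta(\log n)$ independent bounded terms with finitely many nondegenerate laws. Its mean is $\zeta=(\psi'(c)+o(1))\log n$. By the central limit theorem, both $(\zeta,\zeta+\sqrt{\log n})$ and $(\zeta-\sqrt{\log n},\zeta)$ have probability bounded away from zero. Since $\mu_0=n^{\psi(c)+o(1)}e^{-cZ}\mu_c$ and $\mu_1=e^Z\mu_0$,

$$\mu_0(Z>\zeta)\ge n^{-A_0(c)-o(1)},\qquad\mu_1(Z<\zeta)\ge n^{-A_1(c)-o(1)},\tag{5}$$

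where $A_0=c\psi'-\psi$ and $A_1=-\psi-(1-c)\psi'$.

The optimal guess errs if $Z_\theta<\zeta<Z_j$ for some $j$. Using $1-(1-q)^{n-1}\ge\frac12\min\{1,(n-1)q\}$, its error is at least

$$n^{-A_1(c)-(A_0(c)-1)_+-o(1)}.$$

Choose $c=1$ if $A_0(1)\le1$. Otherwise choose $c=1/2$ if $A_0(1/2)\ge1$. In the remaining case, continuity gives a $c\in(1/2,1)$ with $A_0(c)=1$. In all three cases, $s=1/c-1$ satisfies $(A_0-1)_+=s(A_0-1)$. As $A_1+sA_0=-(1+s)\psi(c)$, the first claim follows.

For the second, choose $\sigma$ with $\psi'(1)<\sigma<1$. The law of the presses under type $i$ is $e^{Z_i}\mu_0^{\otimes n}$. So any guess succeeds with probability at most

$$\mu_1(Z>\sigma\log n)+\frac{n^\sigma}{n}\sum_i\mu_0^{\otimes n}(\text{guess}=i).$$

The first term tends to zero by Chebyshev's inequality, and the second equals $n^{\sigma-1}$. □

**Proof of Theorem 3.** *Upper bound.* The function $C_f$ is an infimum of continuous functions, so the maximum defining $\xi_f$ is attained. Theorem 2(ii) at a maximising $s$ gives $R_n(\gamma\log n)\le4n^{-\xi_f(\gamma)}$.

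*Lower bound.* Fix $\eta>0$ and put $J(s,u)=\gamma g_s(u)/f(u)-s$. This is continuous and concave in $s$, because $(1+s)u^{1/(1+s)}$ is convex in $s$. For every $s$ there is a $u\in(\lambda,1)$ with $f(u)>0$ and $J(s,u)<\xi_f(\gamma)+\eta$. By compactness, finitely many values $u_1,\dots,u_K$ serve all $s\in[0,1]$.

The function $\sum_k\nu_kJ(s,u_k)$ is continuous, concave in $s$ and linear in the probability vector $\nu$, on compact convex domains. The minimax theorem (Sion, 1958) therefore gives a $\nu$ such that

$$\sum_k\nu_kJ(s,u_k)\le\xi_f(\gamma)+\eta\qquad\text{for all }s\in[0,1].\tag{6}$$

Discard the indices with $\nu_k=0$. For $0<\varepsilon<1-\lambda$, take the station game with

$$y_k=\varepsilon u_k,\qquad z_k=\varepsilon,\qquad w_k=\frac{\gamma\nu_k}{\varepsilon f(u_k)},\qquad L_k=\lceil w_k\log n\rceil.$$

The ratio of pressing probabilities is $u_k>\lambda$, and that of waiting probabilities is at least $1-\varepsilon>\lambda$. So the game has overlap $\lambda$. Types $i$ and $j$ differ at stations $i$ and $j$. Counting only the action *press* gives, on every record,

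$$D_f(i,j)\ge\sum_kL_k\,\varepsilon f(u_k)\ge\gamma\log n.$$

As $\varepsilon\to0$, uniformly in $c\in[0,1]$,

$$\log\big(\varepsilon u^c+(1-\varepsilon u)^c(1-\varepsilon)^{1-c}\big)=-\varepsilon(cu+1-c-u^c)+O(\varepsilon^2).$$

Hence $-(1+s)\psi(\alpha)-s=\sum_k\nu_kJ(s,u_k)+O(\varepsilon)$, uniformly in $s$. For a small fixed $\varepsilon$, Lemma 2 and (6) show that every agent has average regret at least $n^{-\xi_f(\gamma)-2\eta-o(1)}$. Since $\eta$ is arbitrary, this proves the exponent.

*Threshold.* Both $g_s$ and $f_\star$ vanish at $1$ together with their first derivatives, and

$$g_s''(u)=\beta u^{-1-\beta},\qquad f_\star''(u)=1/u.\tag{7}$$

Thus $g_s\ge\beta f_\star$ and $C_f(s)\ge\beta/\gamma_f$. If $\gamma>\gamma_f$, then $\gamma C_f(s)-s>0$ for small $s>0$.

If $\gamma<\gamma_f$, choose $u\in(\lambda,1)$ with $\gamma f_\star(u)<f(u)$, and use the game above with this single ratio. As $\varepsilon\to0$,

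$$\psi'(1)=\frac{\gamma\,\mathrm{KL}(\mathrm{Ber}(\varepsilon u)\|\mathrm{Ber}(\varepsilon))}{\varepsilon f(u)}\longrightarrow\frac{\gamma f_\star(u)}{f(u)}<1.$$

For a small fixed $\varepsilon$, Lemma 2 shows that every agent's average regret tends to $1$. □

**Proof of Corollary 1.** By Theorem 3, $f$ is admissible exactly when $\gamma_f\le1$, which means $f\le f_\star$.

For $u=m/M\le1$, we have $\mathrm k(m,M)=Mf_\star(u)$ and $\mathrm k(M,m)=M(u-1-\log u)$. Both vanish at $u=1$ with their first derivatives. Comparing the second derivatives $1/u\le1/u^2$ shows that the first is the smaller.

By (7), $g_s/f_\star\ge\beta$, with limit $\beta$ as $u\to1$. So $C_{f_\star}(s)=s/(1+s)$, and maximising $\gamma s/(1+s)-s$ gives $\xi_\star$. The case $s=1$ gives $f_\star\le2g_1$. Finally, $f_\star(u)-g_1(u)=2u(v-1-\log v)\ge0$ with $v=u^{-1/2}$. □

**Proof of Corollary 2.** We apply the monotone form of l'Hôpital's rule twice. If $\varphi$ and $\chi$ vanish at $1$ with their first derivatives, $\chi''>0$, and $\varphi''/\chi''$ is monotone on $(0,1)$, then $\varphi/\chi$ is monotone in the same direction.

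By (7), $g_s''/g_1''=2\beta u^{1/2-\beta}$ is nondecreasing and $g_1''/f_\star''=1/(2\sqrt u)$ is decreasing. For the mean Kullback–Leibler score, $f''/f_\star''=1+1/u$ is decreasing. Each relevant extremum is therefore the value at $u=\lambda$. For total variation, $(1-u)/f_\star(u)\to\infty$ as $u\to1$. □

**Proof of Corollary 3.** Since $-\log\rho\ge1-\rho$, the lower bounds for the Hellinger score apply to $R_n^B$. The bound $n^{1-\gamma}$ follows from (2).

For $\lambda>0$, overlap gives $\sqrt{m_aM_a}\ge\frac{\sqrt\lambda}{1+\lambda}(m_a+M_a)$, so $\rho_t\ge\rho_\lambda$. The ratio $-\log\rho/(1-\rho)$ is decreasing, so the Bhattacharyya evidence is at most $c_\lambda D_{g_1}$. Theorem 2(ii) now gives the other upper bound, which is trivial at $\lambda=0$.

At $\lambda=0$ we have $g_s(0)/g_1(0)=s$, so $\xi_H(\gamma)=(\gamma-1)_+$. As $\lambda\to1$, $c_\lambda\to1$. Also, by (7), $2\beta\sqrt\lambda\le g_s(\lambda)/g_1(\lambda)\le2\beta$ for all $s$. Hence $\xi_H(\gamma)$ and $\xi_H(\gamma/c_\lambda)$ both tend to $\xi_\star(2\gamma)$, which is at least $\gamma-1$. □

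**Proof of Theorem 4.** Take the station game with one kind of step and

$$y_1=\frac{1-\delta}2,\qquad z_1=\frac{1+\delta}2,\qquad B=-\tfrac12\log(1-\delta^2),\qquad L_1=\Big\lceil\frac{\gamma\log n}{B}\Big\rceil.$$

Let the tour *skip station $n$*. For small $\delta>0$ the instance has overlap $\lambda$. Any two types differ on at least $L_1$ observed steps, and each such step contributes Bhattacharyya evidence $B$.

(i) Under type $n$, the records at stations $1,\dots,n-1$ are independent with law $\mu_0$. With the uniform prior, $b(j)/b(n)=e^{Z_j}$. At $c=1/2$ the tilted presses are fair coins, so $\zeta=0$ and $A_0(1/2)=\gamma$. By (5), $\mu_0(Z>0)\ge n^{-\gamma-o(1)}$. Some rival is therefore strictly more probable than the truth with probability at least $1-\exp(-n^{1-\gamma-o(1)})$. On that event, $\pi_b$ has regret at least $1-2/n$. Both claims follow.

(ii) As $\delta\to0$, a step on which two types differ has $\Delta_{f_\star}=(1+o(1))\delta^2$, while $B=(1+o(1))\delta^2/2$. So the instance is $(f_\star,\gamma_\delta\log n)$-separated for a constant $\gamma_\delta$ that tends to $2\gamma$. Fix $\delta$ small enough that $\xi_\star(\gamma_\delta)\ge\xi_\star(2\gamma)-\eta$, and apply Theorem 2(ii) with $f=f_\star$ and the maximising $s$. □
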